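# Which $K$-Dimensional Coding Schemes Can Be Trained Efficiently?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-dimensional coding scheme approximates data by a linear image of a fixed codebook in $\mathbb R^K$. This paper determines when the empirical reconstruction error of such a scheme can be minimized efficiently. The codebook is arbitrary, and the class of linear maps need only be closed under rotation and shrinking. Either the scheme is equivalent to principal component analysis with a constrained offset, or training it to inverse polynomial accuracy is NP-hard under randomized reductions. The same division holds unconditionally for statistical query algorithms. For data in the unit ball we settle all convex codebooks with nonempty interior. In particular, sparse coding with the $\ell_p$-ball and any fixed $K\ge2$ is hard for $p<2$ and easy for $p\ge 2$.

## 1 Introduction

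Maurer and Pontil [12] introduced a common framework for principal component analysis (PCA), $K$-means clustering, nonnegative matrix factorization and sparse coding. One fixes a nonempty *codebook* $Y\subseteq\mathbb R^K$ and a class $\mathcal T$ of linear maps $T:\mathbb R^K\to\mathbb R^d$. Given data $x_1,\dots,x_m\in\mathbb R^d$, one solves

$$\inf_{T\in\mathcal T}\ \frac1m\sum_{i=1}^m f_T(x_i),\qquad f_T(x)=\inf_{y\in Y}\|x-Ty\|^2. \tag{1}$$

They proved that, for compact $Y$, bounded $\mathcal T$ and data in the unit ball, the required sample size does not depend on $d$. We ask the corresponding computational question: for which $Y$ and $\mathcal T$ can (1) be solved efficiently?

As in all the examples of [12], we assume that membership in $\mathcal T$ depends only on $T^*T$. Thus

$$\mathcal T=\{US:\ S\in\mathcal S,\ U:\mathbb R^K\to\mathbb R^d\text{ a linear isometry}\}$$

for a nonempty set $\mathcal S$ of $K\times K$ matrices. The *scheme* $(Y,\mathcal S)$ is fixed, while the data and the dimension $d\ge K$ are the input. The scheme is *star-shaped* if $tS\in\mathcal S$ for all $S\in\mathcal S$ and $0<t\le1$. We assume neither boundedness nor any regularity of $Y$ or $\mathcal S$.

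The infimum in (1) need not be attained, so we pass to limits. For a nonempty closed set $Z$ write $f_Z=\operatorname{dist}(\cdot,Z)^2$, and call $Z$ a *shape* if $f_Z$ is a pointwise limit of functions $f_T$ with $T\in\mathcal T$. Then (1) is a minimum over shapes. A *flat* is an affine subspace.

**Definition.** A scheme is *of PCA type* if there are an integer $k\ge0$ and $h\in[0,\infty]$ such that every $k$-dimensional flat within distance $h$ of the origin is a shape, and every shape is contained in such a flat.

The case $h=0$ is uncentered PCA, and $h=\infty$ is centered PCA.

We consider two weak versions of (1), for rational data and an accuracy $\epsilon\in(0,1)$.

- The *value problem* asks for the optimal value within $\epsilon$.
- The *subspace problem* asks for a rational $d\times K$ matrix within $\epsilon$ of an isometry whose range contains an $\epsilon$-optimal shape.

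An algorithm is *efficient* if it succeeds with probability at least $2/3$ in time polynomial in the input length, $\max_i\|x_i\|$ and $1/\epsilon$. A scheme is *hard* if an efficient algorithm for either problem would imply $\mathrm{NP}=\mathrm{RP}$.

**Theorem 1.** *Suppose that the scheme is star-shaped. If it is of PCA type, then both problems have efficient algorithms, given access to the digits of $h$. Otherwise it is hard.*

The optimal value is $O(1+\max_i\|x_i\|^2)$, so hardness also excludes fully polynomial approximation schemes with relative error.

The hard instances in Theorem 1 may have norm of order $\sqrt d$. If the data are confined to the unit ball, as in [12], a large bounded codebook can behave like a flat, and the answer can change. The next result treats this setting.

**Theorem 2.** *Suppose that the scheme is star-shaped and that the data lie in the unit ball.*

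*(i) If the dilated scheme $(Y,\{cS:c>0,\ S\in\mathcal S\})$ is not of PCA type, then $(Y,\mathcal S)$ is hard.*

*(ii) Assume that $0$ is an interior point of $Y$ and that $\mathcal S$ contains an invertible matrix. If some shape contains the unit ball of a $K$-dimensional subspace, then (1) is solved by PCA. Otherwise the scheme is hard.*

For a large class of algorithms no complexity assumption is needed. A *statistical query* of tolerance $\xi$ specifies a function with values in $[-1,1]$ and receives its expectation up to an arbitrary error of at most $\xi$ [9]. Schemes of PCA type can be trained from the first two moments of the data, and hence by polynomially many queries of inverse polynomial tolerance.

**Theorem 3.** *Suppose that the scheme is star-shaped and not of PCA type. For every $p\ge1$ there are $\epsilon,c>0$ with the following property. For all large $d$, no algorithm making $d^p$ statistical queries of tolerance $d^{-p}$ estimates $\inf_{T\in\mathcal T}\mathbb E_{x\sim\mu}f_T(x)$ within $\epsilon$, with probability $2/3$, for all distributions $\mu$ on the ball of radius $c\sqrt d$ in $\mathbb R^d$.*

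Hardness was known for several individual schemes, which we discuss in Section 2. We know of no earlier classification over codebooks. The closest result varies the loss instead: fitting a subspace under the $p$-th power of the distance is NP-hard for every $p\ge 1$ other than $2$, when the dimension of the subspace is part of the input [3, 4]. Khot and Naor [10] treat arbitrary finite configurations of vectors, for the different objective of kernel clustering and under the Unique Games Conjecture.

## 2 Examples of coding schemes

We apply the theorems to the four methods considered in [12] and to some of their relatives.

### 2.1 Principal component analysis

The codebook $Y=\mathbb R^K$ gives $(k,h)=(K,0)$. So does the lattice $\mathbb Z^K$ with an operator norm ball, because the lattice can be made arbitrarily fine. The hyperplane $\{y:y_K=1\}$, with maps of norm at most $c$, gives $(K-1,c)$. The standard simplex with all linear maps gives $(K-1,\infty)$.

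If $Y$ and $\mathcal S$ are both bounded, then every flat shape is a point. Such a star-shaped scheme is therefore hard on unrestricted data as soon as some $T(Y)$ contains two points.

### 2.2 $K$-means clustering and other finite codebooks

If $Y$ is finite, every shape of the dilated scheme has at most $|Y|$ points. By Theorem 2(i), a star-shaped scheme with a finite codebook is hard on the unit ball unless every $T(Y)$ is a single point.

For $Y=\{e_1,\dots,e_K\}$ this is $K$-means clustering, which is known to be NP-hard for $K=2$ by a deterministic reduction [1]. The theorem shows that no choice of linear dependencies among the centers helps. It applies, for instance, to binary codes $\{-1,1\}^K$ and to additive quantizers.

### 2.3 Nonnegative matrix factorization

In the version of [12], $Y$ is the positive orthant and the $Te_k$ are unit vectors with nonnegative inner products. Adding positive multiples of these maps does not change the cones $T(Y)$, so we may regard the scheme as star-shaped. Any two points of a shape have a nonnegative inner product, so no shape contains a line. The scheme is hard on the unit ball for every $K\ge1$.

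More generally, let $Y$ be convex with nonempty interior, and let $\mathcal S$ be star-shaped and contain an invertible matrix. If $0$ is not an interior point of $Y$, every shape of the dilated scheme lies in a half-space of a $K$-dimensional subspace. Some shape has affine dimension $K$, so Theorem 2(i) applies. Together with part (ii), this settles all these schemes on the unit ball.

One instance is semi-nonnegative factorization, which Gillis and Kumar [7] showed to be NP-hard in rank one. Our instances have entries of both signs. The entrywise constraint $T\ge0$, studied by Vavasis [21], is not rotation invariant and is outside our setting.

### 2.4 Sparse coding

Let $Y$ be the unit ball of $\ell_p$, $1\le p\le\infty$, and require $\|Te_k\|\le1$ for all $k$. By compactness the shapes are exactly the sets $T(Y)$.

If $p\ge2$ or $K=1$, then $Y$ contains the Euclidean unit ball, and PCA solves the problem on unit-ball data. If $p<2$ and $K\ge2$, Hadamard's inequality shows that the $K$-dimensional volume of $T(Y)$ is at most that of $Y$, which is less than that of the Euclidean ball. The scheme is then hard by Theorem 2(ii). This contrasts with the estimation bounds of [12], which improve as $p$ decreases.

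If instead $Y$ consists of the vectors with at most $s$ nonzero entries, where $1\le s<K$, then every shape lies in a finite union of $s$-dimensional subspaces, and Theorem 2(i) applies. Earlier hardness results for dictionary learning concern such counts of nonzero entries [16, 20]. Tillmann [20] lists the complexity of $\ell_1$ formulations as open. The result above settles the $\ell_1$-constrained formulation, already for two atoms.

## 3 Proofs

The proofs start from a distribution that is invariant under the rotations of a large subspace, so that its optimal shapes can be rotated at no cost. We perturb it in such a way that finding the best rotation solves the clique problem. The geometric part of the argument shows that a suitable distribution exists unless the scheme is of PCA type.

### 3.1 Notation, definitions and auxiliary results

We write $\|\cdot\|_2$ for the Frobenius norm of a matrix or tensor, $\|\cdot\|_\infty$ for the operator norm, $P_V$ for the orthogonal projection onto $V$, and $g$ for a standard Gaussian vector. Constants may depend on the scheme.

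**Shapes.** We say that $Z_j\to Z$ if $f_{Z_j}\to f_Z$ pointwise, or equivalently locally uniformly. In that case $Z$ consists of the limits of convergent sequences $z_j\in Z_j$. The closed sets that meet a given closed ball form a compact metrizable space [17, Ch. 4].

For an isometry $U$ and a closed set $C\subseteq\mathbb R^K$,

$$f_{UC}(x)=\|x\|^2-\phi_C(U^*x),\qquad \phi_C(z)=\|z\|^2-f_C(z)=\sup_{y\in C}\big(2\langle z,y\rangle-\|y\|^2\big). \tag{2}$$

Since the isometries form a compact set, the shapes in $\mathbb R^d$ are exactly the sets $UC$ with $C$ a shape in $\mathbb R^K$. Every shape lies in one that is *maximal* under inclusion: minimize $\mathbb Ef_Z(g)$ over the shapes $Z$ containing it. Maximality does not depend on the ambient dimension.

We associate three linear subspaces with a shape:

$$V(Z)=\operatorname{span}(Z-Z),\qquad L(Z)=\{v:Z+\mathbb Rv=Z\},\qquad N(Z)=V(Z)\cap L(Z)^\perp .$$

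A shape is flat exactly when $N(Z)=\{0\}$. We will use the Bunt–Motzkin theorem [18, Sec. 1.2]: if a closed subset of a Euclidean space is not convex, then some point has two distinct nearest points in it.

**Tensors.** For a symmetric tensor $\mathcal A$ of order $q$ on $\mathbb R^n$, let $\|\mathcal A\|_\infty=\max_{\|x\|=1}|\mathcal A(x,\dots,x)|$. Banach's theorem [2] states that

$$|\mathcal A(x_1,\dots,x_q)|\le\|\mathcal A\|_\infty\|x_1\|\cdots\|x_q\|.$$

The dual norm $\|\cdot\|_1$ therefore satisfies $\|H\|_2\le\|H\|_1\le n^{q/2}\|H\|_2$. A tensor $H$ *lives on* a subspace $M$ if $H\in M^{\otimes q}$. Its dual norm can then be computed within $M$, and $\langle\mathcal A,H\rangle\le\|\mathcal A|_M\|_\infty\|H\|_1$.

The Hermite tensors are $\mathrm{He}_q(x)=(-1)^qe^{\|x\|^2/2}\nabla^qe^{-\|x\|^2/2}$. For measurable $f$ of polynomial growth,

$$\mathbb E f(g)\mathrm{He}_q(g)=\nabla_u^q\,\mathbb Ef(u+g)\big|_{u=0},\qquad \mathbb Ef(g)^2=\sum_{q\ge0}\frac{\|\mathbb Ef(g)\mathrm{He}_q(g)\|_2^2}{q!}. \tag{3}$$

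A continuous such $f$ is a polynomial of degree at most two if and only if these coefficients vanish for all $q\ge3$.

The first lemma is a crude version of the covering argument in [12].

**Lemma 1.** *Let $\mu$ be a distribution on the ball of radius $R\ge1$ in $\mathbb R^d$. With a sample of size polynomial in $d$, $R$, $1/\xi$ and $\ln(1/\delta)$, with probability at least $1-\delta$ the empirical mean of $f_Z$ is within $\xi$ of its expectation for all shapes $Z$ meeting this ball.*

*Proof.* Write $Z=UC$. Nearest points to the data have norm at most $3R$. Approximate the part of $C$ in that ball, in Hausdorff distance, by a subset of a fixed net of mesh $c\xi/R$. Approximate $U$ by a member of a net of mesh $c\xi/R^2$. For small $c$ this changes $f_Z$ by at most $\xi/4$ on the support of $\mu$. The logarithm of the number of resulting functions is polynomial, because $K$ is fixed. Apply Hoeffding's inequality and a union bound. ∎

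The Motzkin–Straus theorem [13] states that, for a graph with clique number $\omega$, the maximum of $\sum_{\{i,j\}\text{ edge}}z_iz_j$ over the probability simplex is $(1-1/\omega)/2$. Nesterov [14] used it to encode $\omega$ in the norm of a cubic form (see also [8]). We need an encoding that works against every tensor living on a $K$-dimensional subspace, because we have no control over the tensor that the codebook will supply.

**Lemma 2.** *Fix $q\ge3$. There is $c_q\in(0,1]$ such that the following holds with $\rho_r=c_q\sqrt{1-1/r}$. Suppose we are given a graph with $\nu$ vertices, a rational $\delta\in(0,1)$, and any $n$ exceeding a fixed polynomial in $\nu$ and $1/\delta$. Let $\omega$ be the clique number. Then one can compute, in time polynomial in $n$, a rational symmetric tensor $\mathcal A$ of order $q$ on $\mathbb R^n$ such that*

1. *$\|\mathcal A\|_\infty\le\rho_\omega$;*
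2. *for every symmetric $H$ of order $q$ living on a $K$-dimensional subspace, some orthogonal map $O$ satisfies $\langle\mathcal A,O^{\otimes q}H\rangle\ge(1-\delta)\rho_\omega\|H\|_1$.*

*Proof.* Let $\mathcal P$ be the symmetric tensor of the polynomial

$$t^{q-3}\sum_{\{i,j\}\text{ edge}}u_iu_jw_{ij}$$

in the variables $(t,u,w)$. Its entries are nonnegative. Maximize over the direction of $w$ by Cauchy–Schwarz, and then over that of $u$ by the Motzkin–Straus theorem. This gives $\|\mathcal P\|_\infty=\rho_\omega$, where

$$c_q=2^{-1/2}\max\{t^{q-3}a^2b:\ t^2+a^2+b^2=1\}.$$

Let $\mathcal B_1,\dots,\mathcal B_J$ be rational symmetric tensors on $\mathbb R^K$ that lie in the unit ball of $\|\cdot\|_\infty$ and form a $\delta$-net of it. Since $K$ and $q$ are fixed, grid search finds such a list in time polynomial in $1/\delta$. For a vector $x$ with blocks $x_{ji}\in\mathbb R^K$, define

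$$\mathcal A(x,\dots,x)=\sum_{j=1}^J\ \sum_{i_1,\dots,i_q}\mathcal P_{i_1\dots i_q}\,\mathcal B_j(x_{ji_1},\dots,x_{ji_q}),$$

and add unused coordinates to reach dimension $n$. By Banach's theorem and the nonnegativity of $\mathcal P$,

$$|\mathcal A(x,\dots,x)|\le\rho_\omega\sum_j\Big(\sum_i\|x_{ji}\|^2\Big)^{q/2}\le\rho_\omega\|x\|^q .$$

This proves the first property.

Let $\pi$ be a unit vector at which $\mathcal P$ takes the value $\rho_\omega$. For fixed $j$, embed $\mathbb R^K$ isometrically by setting $x_{ji}=\pi_iz$ and all other blocks to zero. The restriction of $\mathcal A$ to the image is $\rho_\omega\mathcal B_j$. Identify $H$ with a tensor on $\mathbb R^K$, choose $j$ with $\langle\mathcal B_j,H\rangle\ge(1-\delta)\|H\|_1$, and rotate $H$ onto this image. ∎

### 3.2 Proof of the main results

We begin with the algorithm for schemes of PCA type. Let $\bar x$ and $\Sigma$ be the mean and covariance of the data. A $k$-dimensional flat has the form $\{x:Qx=b\}$, where $Q$ is an orthogonal projection of rank $d-k$ and $b$ lies in its range. Its empirical error is $\operatorname{tr}(Q\Sigma)+\|Q\bar x-b\|^2$. Minimizing over $\|b\|\le h$ leaves

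$$\operatorname{tr}(Q\Sigma)+\big(\sqrt{\langle\bar x,Q\bar x\rangle}-h\big)_+^2 . \tag{4}$$

The function $t\mapsto(\sqrt t-h)_+^2$ is convex. Hence (4) can be minimized efficiently over the convex set $\{0\preceq Q\preceq I,\ \operatorname{tr}Q=d-k\}$.

A standard rank reduction [15, 19] turns the solution into a projection. If $Q$ is not a projection, it has two eigenvalues in $(0,1)$. The symmetric matrices on the plane of the corresponding eigenvectors form a three-dimensional space. It contains some $\Delta\ne0$ with $\operatorname{tr}\Delta=\langle\bar x,\Delta\bar x\rangle=0$ and $\operatorname{tr}(\Delta\Sigma)\le0$. Move $Q$ along $\Delta$ until one of the two eigenvalues reaches $0$ or $1$. This does not increase (4), and at most $d$ steps are needed. Performing the steps with polynomially many digits proves the first half of Theorem 1.

We turn to hardness. A *test* consists of a Euclidean space $E$ and finitely many *components* $(w_i,a_i,s_i)$, with $w_i>0$, $a_i\in E$ and $s_i\ge0$. For $n\ge K$ and a shape $Z\subseteq E\oplus\mathbb R^n$, define the *risk* and the Hermite coefficients by

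$$\mathcal R(Z)=\sum_iw_i\big(\mathbb Ef_Z(a_i,s_ig)-ns_i^2\big),\qquad H_q(Z;a,s)=\mathbb Ef_Z(a,sg)\,\mathrm{He}_q(g),$$

where $g$ is standard Gaussian in $\mathbb R^n$. Both are continuous in $Z$. The risk tends to infinity with $\operatorname{dist}(0,Z)$, so its minimizers form a nonempty compact set.

Write $Z=UC$ and $U^*=(A,W)$, so that $AA^*+WW^*=I$. By (2), for $q\ge3$,

$$H_q(Z;a,s)=-\mathbb E\,\phi_C(Aa+sWg)\,\mathrm{He}_q(g). \tag{5}$$

This tensor lives on the row space of $W$. Applying an orthogonal map $O$ of $\mathbb R^n$ to $Z$ preserves the risk and replaces $H_q$ by $O^{\otimes q}H_q$. Both $\mathcal R(Z)$ and $\|H_q\|_2$ depend only on $(A,C)$, and not on $n$. When we analyze a fixed test we may therefore take $n=K$.

**Proposition 1.** *Fix $E$ and $q_0$. Suppose that for every large $n$ one can construct, in polynomial time, a rational test with $w_i,1/w_i,\|a_i\|,s_i\le n^{O(1)}$. Suppose also that some minimizer $Z^*\subseteq E\oplus\mathbb R^n$ satisfies*

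$$\|H_q(Z^*;a_i,s_i)\|_2\ge\beta=n^{-O(1)} \tag{6}$$

*for some $i$ and some $3\le q\le q_0$. Then the scheme is hard. If $\|a_i\|+2s_i\sqrt n\le1$ for all $i$, it is hard on the unit ball.*

*Proof.* We decide whether a graph with $\nu$ vertices and at least one edge has clique number $\omega\ge r$, where $3\le r\le\nu$. Put $\delta=1/(20\nu^2)$, so that

$$\rho_{r-1}=\rho_r\sqrt{1-(r-1)^{-2}}\le(1-10\delta)\rho_r .$$

Choose $n\ge\nu$, polynomial in $\nu$, so that Lemma 2 applies for all $3\le q\le q_0$. Normalize the weights to have sum one. We run the following procedure for every pair $(i,q)$, and call a pair *good* if it satisfies (6). Write $H(Z)=H_q(Z;a_i,s_i)$.

*The data.* Let $\mathcal A$ be a rational symmetric tensor with $\|\mathcal A\|_\infty\le1$. Let $M=n^{O(1)}$ bound $|\langle\mathcal A,\mathrm{He}_q(x)\rangle|$ for all such tensors and all $\|x\|\le2\sqrt n$. Draw an index $j$ with probability $w_j$, and draw $g$. Reject if $\|g\|>2\sqrt n$. Otherwise accept the point $(a_j,s_jg)$ with probability

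$$\tfrac12\quad\text{if }j\ne i,\qquad\tfrac12\big(1-\langle\mathcal A,\mathrm{He}_q(g)\rangle/M\big)\quad\text{if }j=i.$$

Accepted points have norm at most $R_0=\max_j(\|a_j\|+2s_j\sqrt n)$. Let $r_0$ be the distance of some fixed shape from the origin, and let $\mathcal Z$ be the set of shapes within distance $2R_0+r_0+1$ of the origin. By comparison with the fixed shape and the triangle inequality, $\mathcal Z$ contains $Z^*$ and all $1$-optimal shapes for data of norm at most $R_0$.

Set $\eta=w_i/M$ and

$$\mathcal R_{\mathcal A}(Z)=\mathcal R(Z)-\eta\langle\mathcal A,H(Z)\rangle .$$

We have $\mathbb E\,\mathrm{He}_q(g)=0$ and $\Pr\{\|g\|>2\sqrt n\}\le e^{-n/2}$. By Cauchy–Schwarz, the expectation of $f_Z$ at an accepted point is therefore $\mathcal R_{\mathcal A}(Z)+n\sum_jw_js_j^2$, up to an error $n^{O(1)}e^{-n/4}$ that is uniform on $\mathcal Z$.

By Lemma 1 we can thus generate, in polynomial time and with high probability, data whose empirical error on $\mathcal Z$ equals $\mathcal R_{\mathcal A}$ plus a known constant, to any prescribed inverse polynomial accuracy. Sampling with polynomially many digits and rounding towards zero does not affect this. All minima below are over $\mathcal Z$.

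*The value problem.* The function

$$\Phi(t)=\min_Z\big(\mathcal R(Z)-\eta t\|H(Z)\|_1\big)$$

is concave and nonincreasing. For a good pair, $\Phi(t)\le\Phi(0)-\eta\beta t$ for $t\ge0$, and concavity gives

$$\Phi(t)-\Phi(t')\ge\eta\beta(t'-t)\qquad(0\le t\le t').$$

Let $\mathcal A$ be the tensor of Lemma 2 for the input graph. Let $\mathcal A'$ be $1-\delta$ times the tensor for the complete graph on $r$ vertices. Since rotations of $\mathbb R^n$ preserve the risk, Lemma 2 yields

$$\Phi(\rho_\omega)\le\min\mathcal R_{\mathcal A}\le\Phi((1-\delta)\rho_\omega),$$

$$\Phi((1-\delta)\rho_r)\le\min\mathcal R_{\mathcal A'}\le\Phi((1-\delta)^2\rho_r).$$

If $\omega\ge r$, then $\min\mathcal R_{\mathcal A}-\min\mathcal R_{\mathcal A'}\le0$ for every pair. If $\omega<r$, this difference is at least $8\delta\eta\beta\rho_r$ for a good pair. An efficient algorithm for the value problem, amplified by taking medians, distinguishes the two cases.

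*The subspace problem.* Consider a good pair. A successful run on the data for $\mathcal A$ returns a matrix $\tilde U$ close to an isometry $U$ whose range contains a nearly optimal shape $Z=UC$. With suitable inverse polynomial accuracies,

$$\mathcal R_{\mathcal A}(Z)\le\min\mathcal R_{\mathcal A}+\delta\eta\beta\rho_2 .$$

Put $H=H(Z)$ and $b=\max(\|H\|_1,\beta)$. Compare $Z$ with its own rotations and with those of $Z^*$, using $\mathcal R(Z)\ge\mathcal R(Z^*)$. This gives

$$\langle\mathcal A,H\rangle\ge(1-\delta)\rho_\omega b-\delta\beta\rho_2\ge(1-2\delta)\rho_\omega b .$$

Define $\tilde H$ by (5), with $W$ replaced by the corresponding block $\tilde W$ of $\tilde U^*$. By (3) and the local Lipschitz property of $\phi_C$, we have $\|\tilde H-H\|_1\le n^{O(1)}\epsilon$. Choose $\epsilon$ to make this at most $\delta\beta$. Since $\tilde H$ lives on the row space $\tilde M$ of $\tilde W$,

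$$\|\mathcal A|_{\tilde M}\|_\infty\ge\frac{\langle\mathcal A,\tilde H\rangle}{\|\tilde H\|_1}\ge\frac{1-3\delta}{1+\delta}\rho_\omega\ge(1-4\delta)\rho_\omega .$$

The space $\tilde M$ is known and has dimension at most $K$, so grid search approximates the left side efficiently. If $\omega\ge r$, a successful run for a good pair gives at least $(1-4\delta)\rho_r$. If $\omega<r$, every subspace gives at most $(1-10\delta)\rho_r$, for every pair.

In either case the clique problem lies in BPP. By [11], $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$. ∎

It remains to find tests that satisfy (6). Call a shape in $E\oplus\mathbb R^n$ *inert* if $f_Z(a,\cdot)$ is a polynomial of degree at most two for every $a\in E$. Call a test *active* if none of its minimizers is inert. Let $P$ be the projection onto $\mathbb R^n$, and put $\tau(Z)=\|PP_{L(Z)}\|_2$.

**Lemma 3.** *If $Z$ is inert, then $N(Z)\subseteq E$, and for all $a\in E$ and $s\ge0$,*

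$$\mathbb Ef_Z(a,sg)-ns^2=f_Z(a)-s^2\tau(Z)^2. \tag{7}$$

*Proof.* The function $\phi(x)=\|x\|^2-f_Z(x)$ is convex. Fix $v\in\mathbb R^n$. By inertness,

$$\phi(x+\lambda v)=\phi(x)+\lambda\alpha_1(x)+\lambda^2\alpha_2(x)\qquad(\lambda\in\mathbb R).$$

The coefficient $\alpha_2(x)=\lim_{\lambda\to\infty}\lambda^{-2}\phi(x+\lambda v)$ does not depend on $x$, because the distance to $Z$ is $1$-Lipschitz. Thus $\phi+\lambda\alpha_1$ is convex for every real $\lambda$, which forces $\alpha_1$ to be affine. Write $\nabla\alpha_1=2b$.

At a point $z\in Z$ the function $\phi$ has gradient $2z$, since $0\le f_Z(x)\le\|x-z\|^2$. It therefore has gradient $2(z+\lambda b)$ at $z+\lambda v$. Twice any nearest point of $Z$ is a subgradient of $\phi$, so the point of $Z$ nearest to $z+\lambda v$ is $z+\lambda b$.

It follows that $b\in L(Z)$. Translating by $-\lambda b$, we see that $z$ is nearest to $z+\lambda(v-b)$ for all real $\lambda$. This implies $v-b\perp V(Z)$. Hence $v\perp N(Z)$, which is the first assertion.

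For any $z\in Z$, with $V=V(Z)$ and $N=N(Z)$,

$$f_Z(x)=\|P_{V^\perp}(x-z)\|^2+f_{P_NZ}(P_Nx).$$

Substitute $x=(a,sg)$ and use $P_NP=0$ and $PP_V=PP_{L(Z)}$ to obtain (7). ∎

The next lemma uses a point with two nearest neighbors. Tilting the shape out of $E$ gains a first-order amount at a noisy copy of that point, and loses only a second-order amount on the shape itself.

**Lemma 4.** *If some maximal shape $C$ is not convex, then there is an active test.*

*Proof.* Take $E=\mathbb R^K$ with $C\subseteq E$, and $n=K$. Let $(c_i)$ be a dense sequence in $C$, and define

$$w_i=\frac{2^{-i}}{1+\|c_i\|^2},\qquad I_j(Z)=\sum_{i\le j}w_if_Z(c_i).$$

If $I_j(Z_j)\to0$, then every limit point of $(Z_j)$ contains $C$. By maximality and compactness, $Z_j\to C$.

We claim that there is $j_0$ such that

$$\tau(Z)^2\le j_0I_{j_0}(Z)\quad\text{for all inert }Z. \tag{8}$$

Otherwise there are inert shapes $Z_j$ with $jI_j(Z_j)<\tau_j^2$, where $\tau_j=\tau(Z_j)\le\sqrt K$. Then $Z_j\to C$, and $\operatorname{dist}(c_i,Z_j)=o(\tau_j)$ for each $i$. Along a subsequence $P_{L(Z_j)}$ converges to the projection onto a subspace $L'$, and $L'\subseteq L(C)\subseteq V(C)$.

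Put $M_j=PP_{L(Z_j)}$, which equals $PP_{V(Z_j)}$ by Lemma 3. For $\ell=c_i-c_1$ we have $P\ell=0$, so

$$\|M_j\ell\|\le\operatorname{dist}(\ell,V(Z_j))\le\operatorname{dist}(c_i,Z_j)+\operatorname{dist}(c_1,Z_j)=o(\tau_j).$$

Finitely many of these vectors span $V(C)$. Consequently

$$\tau_j=\|M_jP_{L(Z_j)}\|_2\le\|M_jP_{L'}\|_2+\tau_j\|P_{L(Z_j)}-P_{L'}\|_\infty=o(\tau_j).$$

This is impossible since $\tau_j>0$, and (8) follows.

By the Bunt–Motzkin theorem, some $a\in E$ has distinct nearest points $p_1,p_2\in C$. Put $\kappa=1/(2j_0)$. Let the $j$-th test have the components $(w_i,c_i,0)$ for $i\le j$, together with $(\kappa/j^2,a,j)$. Denote its risk by $\mathcal R_j$.

Let $b=(p_1-p_2)/\|p_1-p_2\|$, let $e\in\mathbb R^n$ be a unit vector, and fix $\theta>0$. Let $O_j$ rotate $b$ towards $e$ by the angle $\theta/j$. Since $\|O_jc-c\|\le\theta\|c\|/j$, we have $I_j(O_jC)\le\theta^2/j^2$. For $l=1,2$,

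$$\|(a,jg)-O_jp_l\|^2-j^2\|g\|^2=\|a-O_jp_l\|^2-2j\sin(\theta/j)\langle p_l,b\rangle\langle g,e\rangle .$$

The expected minimum of these two quantities tends to $f_C(a)-\gamma\theta$, where $\gamma=\sqrt{2/\pi}\,\|p_1-p_2\|$. The choice $\theta=\kappa\gamma/2$ gives

$$j^2\min\mathcal R_j\le\kappa f_C(a)-\kappa^2\gamma^2/4+o(1). \tag{9}$$

On the other hand, for inert $Z$ and $j\ge j_0$, equations (7) and (8) give

$$\mathcal R_j(Z)=I_j(Z)+\frac\kappa{j^2}f_Z(a)-\kappa\tau(Z)^2\ge\frac12I_j(Z)+\frac\kappa{j^2}f_Z(a).$$

Suppose that each of these tests had an inert minimizer $Z_j$. By (9) we would have $I_j(Z_j)\to0$, hence $Z_j\to C$. We would also have $\limsup f_{Z_j}(a)<f_C(a)$, a contradiction. ∎

**Proposition 2.** *Every star-shaped scheme that is not of PCA type has an active test.*

*Proof.* Take $n=K$. The *centered test* has $E=\{0\}$ and the single component $(1,0,1)$. By Lemma 3 its inert shapes are flat. If the scheme has no flat shape, this test is active.

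Otherwise let $k$ be the largest dimension of a flat shape. Let $h$ be the supremum of the distances from the origin of the $k$-dimensional flat shapes. By rotation, shrinking and passage to limits, every $k$-dimensional flat within distance $h$ of the origin is a shape.

Suppose first that some nonflat shape $Z$ has $\dim L(Z)\ge k$. Choose distinct $p_1,p_2\in Z\cap L(Z)^\perp$. For the centered test and small $t>0$,

$$\mathcal R(tZ)\le-k+\mathbb E\min_{l=1,2}\big(t^2\|p_l\|^2-2t\langle g,p_l\rangle\big)<-k .$$

Every flat shape has risk at least $-k$, so the centered test is active. We may therefore assume that

$$\dim L(Z)\le k-1\quad\text{for every nonflat shape }Z. \tag{10}$$

Since the scheme is not of PCA type, some maximal shape $C$ lies in no $k$-dimensional flat within distance $h$ of the origin. By Lemma 4 we may assume that $C$ is convex. Let $F$ be its affine hull.

If $\dim F<k$, then $C$ would lie in a $k$-dimensional linear subspace. So either $\dim F>k$, or $\dim F=k$ and $h_1=\operatorname{dist}(0,F)>h$. In both cases $C$ is not flat, by the definition of $k$ and $h$. In particular $C$ has a relative interior point $v\ne0$.

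Place $C$ in $E\oplus\mathbb R^K$ with $E=\mathbb Rv$, and put $e=v/\|v\|$. For every vector $x$,

$$\sigma^{-2}f_C(v+\sigma x)\to\|P_{V(C)^\perp}x\|^2\qquad(\sigma\to0), \tag{11}$$

and the left side is at most $\|x\|^2$. We may thus take expectations in (11).

*Case $\dim F>k$.* Use the two components $(1/2,\,v\pm\sigma e,\,\sigma)$. They describe a distribution on $\mathbb R^{K+1}$ with covariance $\sigma^2I$. By (11), the expected error of $C$ is $\sigma^2(K+1-\dim F+o(1))$.

An inert shape is either flat or has $N(Z)=E$. By (10), its affine hull has dimension at most $k$. Its expected error is therefore at least $\sigma^2(K+1-k)$, and the test is active for small $\sigma$.

*Case $\dim F=k$ and $h_1>h$.* Use the single component $(1,v,\sigma)$. Every $k$-dimensional subspace $V$ satisfies

$$\|PP_V\|_2^2=k-1+\|P_{V^\perp}v\|^2/\|v\|^2 .$$

By (11), it follows that $\sigma^{-2}\mathcal R(C)\to-(k-1)-h_1^2/\|v\|^2$.

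Now let $Z$ be inert. If $\dim L(Z)\le k-1$, then (7) gives $\sigma^{-2}\mathcal R(Z)\ge-(k-1)$. Otherwise, by (10), $Z$ is a $k$-dimensional flat within distance $h$ of the origin. With $t=\operatorname{dist}(v,Z)$ we have $\|P_{L(Z)^\perp}v\|\le h+t$. For $\sigma<\|v\|$, equation (7) and Cauchy–Schwarz give

$$\sigma^{-2}\mathcal R(Z)\ge\frac{t^2}{\sigma^2}-(k-1)-\frac{(h+t)^2}{\|v\|^2}\ge-(k-1)-\frac{h^2}{\|v\|^2-\sigma^2}.$$

Since $h<h_1$, the test is again active for small $\sigma$. ∎

A compactness argument makes the test rational and quantitative.

**Lemma 5.** *If there is an active test, then there are a rational test, an integer $q_0$ and a number $\beta>0$ with the following property. Every shape whose risk is within $\beta$ of the minimum satisfies $\|H_q(Z;a_i,s_i)\|_2\ge\beta$ for some $i$ and some $3\le q\le q_0$.*

*Proof.* Take $n=K$. For each minimizer $Z$ of the active test there are $q\ge3$ and $a\in E$ with $H_q(Z;a,1)\ne0$. By continuity we may take $a$ rational, and the same pair $(q,a)$ works near $Z$. By compactness, finitely many pairs serve for an open set $\mathcal O$ containing all the minimizers.

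Add a component $(w,a,1)$ of small rational weight for each of these points $a$, and replace the original components by nearby rational ones. As the perturbation tends to zero, the minimizers stay in a compact set, on which the risks converge uniformly. So for a small perturbation all minimizers lie in $\mathcal O$. Continuity and compactness then provide $\beta$. ∎

*Proof of Theorem 1.* The first half was proved above. For the second, apply Proposition 2 and Lemma 5, and use the resulting test for every $n$ in Proposition 1. The test is a fixed finite object, so the reduction needs no access to $Y$ or $\mathcal S$. ∎

**Remark.** The first paragraph of the proof of Proposition 2 does not use shrinking. Hence, if $\mathcal T$ is the class of isometries, the scheme is hard unless the closure of $Y$ is a flat. If it is a flat, at distance $h$ from the origin, the algorithm above applies with the positive part omitted from (4).

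*Proof of Theorem 2(i).* Apply Proposition 2 and Lemma 5 to the dilated scheme, obtaining components $(w_i,a_i,s_i)$. The families $\{nZ:Z\text{ a shape}\}$ increase with $n$, and their union is dense in the shapes of the dilated scheme.

Let $Z^*$ minimize the test $(w_i,a_i/n,s_i/n)$ for the original scheme. For large $n$, the set $nZ^*$ is then within $\beta$ of optimal for the unscaled test and the dilated scheme. Therefore

$$\|H_q(Z^*;a_i/n,s_i/n)\|_2\ge\beta/n^2$$

for some $i$ and some $3\le q\le q_0$. Also $(\|a_i\|+2s_i\sqrt n)/n\le1$ for large $n$, so Proposition 1 applies. ∎

In part (ii) the shapes may be flat near the origin, so small data do not suffice. We instead force an optimal shape to contain a largest ellipsoid, which must reach its boundary.

*Proof of Theorem 2(ii).* Every shape lies in a $K$-dimensional subspace. If a shape contains the unit ball of such a subspace, the two have the same error on unit-ball data. This proves the first alternative. Assume from now on that no shape does so.

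Let $B$ be the unit ball of $\mathbb R^K$. For $0<r\le1$ define

$$J(r)=\max\{\|A\|_2^2:\ \|A\|_\infty\le1,\ rA(B)\subseteq C\text{ for some shape }C\subseteq\mathbb R^K\},$$

where $A$ ranges over $K\times K$ matrices. The maximum exists by compactness. The hypotheses give $J(r)=K$ for small $r$, and $J(1)<K$. For $r<r'$ we have $J(r')\le J(r)\le(r'/r)^2J(r')$, so $J$ is continuous.

Fix rationals $r<r'<1$ with $K-1<J(r)<K$. Call a pair $(A,C)$ attaining $J(r)$ *extremal*. For such a pair $A$ is invertible, so $C$ contains a neighborhood of the origin.

Let $E=\mathbb R^K$, and let $\Gamma$ and $\Gamma'$ be the sets of points of $n^{-4}\mathbb Z^K$ in $rB$ and $r'B$. By symmetry, the uniform distribution on $\Gamma$ has second moment matrix $b_nI$, where $b_n$ is rational and tends to a positive limit. We use three kinds of components:

$$\Big(\frac1{|\Gamma|},a,0\Big)_{a\in\Gamma},\qquad\Big(\big(b_n-\tfrac1n\big)n^2,\,0,\,\frac1n\Big),\qquad\Big(\frac1{n^2|\Gamma'|},a,\frac1n\Big)_{a\in\Gamma'} .$$

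Let $Z=UC$ and $U^*=(A,W)$. By (2) and $\|W\|_2^2=K-\|A\|_2^2$, the first two kinds contribute

$$\frac{K-\|A\|_2^2}n+\frac1{|\Gamma|}\sum_{a\in\Gamma}f_C(Aa)+\big(b_n-\tfrac1n\big)n^2\,\mathbb Ef_C(Wg/n)$$

to the risk. The third kind contributes at least $-n^{-3}$, and at most $n^{-2}$ if $0\in C$.

For a fixed extremal pair, the second term above vanishes and the last is exponentially small. So for large $n$ a minimizer $Z_n$, described by $(A_n,W_n,C_n)$, satisfies

$$\frac{J(r)-\|A_n\|_2^2}n+\frac1{|\Gamma|}\sum_{a\in\Gamma}f_{C_n}(A_na)\le\frac2{n^2}.$$

Thus $\|A_n\|_2^2\ge J(r)-2/n$, and the average over $\Gamma$ tends to zero. It follows that $\operatorname{dist}(0,C_n)$ is bounded and that every limit point of $(A_n,C_n)$ is extremal.

Let $v_n$ be a unit eigenvector of $A_nA_n^*$ for its least eigenvalue $\lambda_n$. Then $\limsup\lambda_n\le J(r)/K<1$. The vector $u_n=W_n^*v_n$ has norm at most one and satisfies $W_nu_n=(1-\lambda_n)v_n$. The function $\psi_n(z)=\mathbb Ef_{C_n}(z+W_ng/n)$ is therefore smooth along lines parallel to $v_n$. Evaluating (3) in the direction $u_n$ gives

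$$\|H_3(Z_n;a,1/n)\|_2\ge(1-\lambda_n)^3n^{-3}\,|\partial_{v_n}^3\psi_n(A_na)|. \tag{12}$$

We claim that $\sup_{\|a\|\le r'}|\partial^3_{v_n}\psi_n(A_na)|$ is bounded away from zero for large $n$. If not, pass to a subsequence along which it tends to zero and $(A_n,C_n,v_n,\lambda_n)\to(A,C,v,\lambda)$. Here $(A,C)$ is extremal, $0<\lambda<1$, and $\psi_n\to f_C$ locally uniformly.

All third differences of $f_C$ in the direction $v$ then vanish in the interior of $r'A(B)$. So $f_C$ is a polynomial of degree at most two on each chord of this open ellipsoid parallel to $v$. If the chord meets the interior of $rA(B)$, the polynomial vanishes on an interval, and hence on the whole chord.

For small $\theta>0$ the matrix $A'=(I+\theta vv^*)A$ consequently satisfies $rA'(B)\subseteq C$. Passing from $AA^*$ to $A'A'^*$ multiplies the eigenvalue $\lambda$ by $(1+\theta)^2$ and preserves the others. Thus $\|A'\|_\infty\le1$ and $\|A'\|_2^2>J(r)$. This contradiction proves the claim.

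By (12), for all large $n$ some $a\in r'B$ has $\|H_3(Z_n;a,1/n)\|_2\ge cn^{-3}$, with $c>0$ fixed. By (3), this tensor is $O(1)$-Lipschitz in $a$ on $r'B$. Rounding $a$ to a point of $\Gamma'$ changes it by $O(n^{-4})$, so (6) holds. Finally $r'+2/\sqrt n\le1$ for large $n$, and Proposition 1 completes the proof. ∎

Given an active test, Theorem 3 follows from the hidden-subspace method of [5, 6]. We include the short argument.

*Proof of Theorem 3.* Take the test given by Proposition 2 and Lemma 5, with weights of sum one, and a minimizer $Z^*\subseteq E\oplus\mathbb R^K$. For some $i$, the function $F(x)=f_{Z^*}(a_i,s_ix)$ is not a polynomial of degree at most two. Since it grows at most quadratically, it is not a polynomial at all.

Fix an integer $q>6p$. The Hahn–Banach theorem in Gaussian $L_1$ gives a function $\chi:\mathbb R^K\to[-1,1]$ that is orthogonal to all polynomials of degree less than $q$ and satisfies $\mathbb E\chi(g)F(g)=-\gamma<0$.

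Let $n=d-\dim E$, and let $\mu$ be the mixture of the laws of $(a_j,s_jg)$ with weights $w_j$. For an isometry $U:\mathbb R^K\to\mathbb R^n$ put $\chi_U(x)=\chi(U^*x)$. Define $\mu_U$ by multiplying the density of $g$ in component $i$ by $1+\chi_U$. The shape $(I\oplus U)Z^*$ shows that the optimal error for $\mu_U$ is smaller than that for $\mu$ by at least $w_i\gamma$.

In all these distributions, replace the point by the origin when $\|g\|>2\sqrt n$. The supports now have radius $O(\sqrt d)$. Optimal shapes lie within distance $O(\sqrt d)$ of the origin, so the optimal errors change by $o(1)$. With $\epsilon=w_i\gamma/3$, a successful algorithm must distinguish $\mu$ from every $\mu_U$.

The expectations of a query under $\mu$ and $\mu_U$ differ by $w_i\langle\psi,\chi_U\rangle$. Here the inner product is that of Gaussian $L_2$, and $\psi$ is a function that depends only on the query and has $|\psi|\le1$. The Hermite expansion of $\chi$ gives $|\langle\chi_U,\chi_{U'}\rangle|\le\|U^*U'\|_\infty^q$.

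For independent uniformly random $U$ and $U'$, each entry of $U^*U'$ is distributed as a coordinate of a random unit vector in $\mathbb R^n$. Hence

$$\mathbb E_U\langle\psi,\chi_U\rangle^2=\langle\psi\otimes\psi,\ \mathbb E_U\,\chi_U\otimes\chi_U\rangle\le\big(\mathbb E_{U,U'}\langle\chi_U,\chi_{U'}\rangle^2\big)^{1/2}=O(n^{-q/2}).$$

Answer every query with its exact expectation under $\mu$. By Markov's inequality, the probability that any of the $d^p$ answers is invalid for $\mu_U$ is $O(d^{3p}n^{-q/2})=o(1)$. So the algorithm cannot succeed with probability $2/3$ both on $\mu$ and on every $\mu_U$. ∎

## 4 Concluding remarks

Unless $\mathrm{NP}=\mathrm{RP}$, the efficiently trainable star-shaped coding schemes are described by two parameters, the dimension of a flat and its permitted distance from the origin. The difficulty for all other schemes arises at fixed $K$, and already lies in locating the subspace that carries the reconstructions.

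The accuracy in Theorem 2 has to tend to zero. For a compact codebook and a bounded class of maps, the bounds of [12] reduce the problem to a subsample of size $O(\epsilon^{-2})$. When the scheme is given effectively, exhaustive search then takes a time that depends only on $\epsilon$. It would be interesting to determine how the best dependence on $\epsilon$ varies with the geometry of the codebook.

Some other questions remain open. Our reductions are randomized, and we do not know whether the classification holds under $\mathrm P\ne\mathrm{NP}$ alone. On the unit ball we have not classified all schemes whose dilation is of PCA type; an example is the simplex with a bounded class of maps. Finally, we have only partial results for classes of maps that are not closed under shrinking.
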